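# A Short Proof of Exact Penalty for Continuous Piecewise Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Xu and Wang proved an exact penalty result in two parts for continuous piecewise linear programming on a polyhedral domain. First, the local minima of the $l_1$ penalty function stop changing once the penalty parameter is large. Second, if the penalty function attains its minimum for all large parameters, then every global solution of the constrained problem minimizes it for all large parameters. We derive each part in a few lines from one observation: points with the same sign pattern are local minima for the same parameters. The proof uses no generators of cones, vertices, duality or error bounds. We also obtain their local optimality condition for unconstrained problems from a standard nearest-point argument.

**Keywords** Piecewise linear · Exact penalty · Sign pattern · Local optimality condition

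## 1 Introduction

In continuous piecewise linear (CPWL) programming, a CPWL objective is minimized under CPWL constraints, with no assumption of convexity or separability. An exact penalty moves the constraints into the objective with a finite weight and keeps the solutions; see [1] for the history of this idea.

For CPWL programming, the existence of an exact penalty was proved by Huang, Xu and Wang [2, Theorems 3.1 and 3.2]. They express local minimality through directional derivatives, generate each cone of feasible directions by the Minkowski–Weyl theorem, and compute a threshold from the generators. This shows that the local minima of the penalty function eventually stabilize. A second finiteness argument, built on the first, gives global exactness under an attainment assumption.

There are two other established routes to global exactness. One combines Lipschitz continuity with an error bound, which for piecewise linear constraints rests on the theorems of Hoffman [3] and Robinson [4]; see [5, 6], and [7] for recent results on finite unions of polyhedra. The other applies to concave problems on a polytope, where it suffices to test the vertices [8]. Neither route directly describes the infeasible local minima of the penalty function, which the result of [2] also covers.

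In this paper, we pick one arbitrary point for each sign pattern of the inequalities defining the linear subregions. These finitely many points represent all local minima, for all values of the parameter. Both theorems follow at once, independently of each other, and no structure theorem for polyhedra is needed.

The ideas have precedents. Grouping points by their active constraints is used in [2], and in [9] to show that there are finitely many locally minimal values. Intervals of optimality are classical in parametric linear programming [10]. Choosing the penalty weight by a finite test is the closing step in both [8] and [2]. Our contribution is to combine these ideas so that the polyhedral machinery drops out. The theorems themselves are those of [2], and we keep their numbers.

Section 2 fixes the setting, and Sect. 3 proves the exact penalty result. Section 4 reproves the remaining theorem of [2], the local optimality condition. Examples are given in Sect. 5, and Sect. 6 concludes.

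## 2 Continuous Piecewise Linear Functions and Sign Patterns

Let $\Omega\subseteq\mathbb R^n$ be a nonempty polyhedron, possibly $\mathbb R^n$ itself. A function on $\Omega$ is CPWL if it is continuous and agrees at each point with a member of a fixed finite list of affine functions. For CPWL functions $f_0,\dots,f_J$, consider

$$\min_{x\in\Omega} f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad 1\le j\le J. \tag{1}$$

The penalty function is

$$F_\lambda(x)=f_0(x)+\lambda p(x),\qquad p(x)=\sum_{j=1}^J\max\{0,f_j(x)\}. \tag{2}$$

The function $p$ is CPWL and nonnegative, and it vanishes exactly at the feasible points. Minima of $F_\lambda$ are taken relative to $\Omega$ and need not be strict.

### 2.1 Linear Subregions

As in [2], we write $\Omega$ as a finite union of polyhedra $\Omega_1,\dots,\Omega_T$, on each of which $f_0$ and $p$ are affine. This standard fact is taken as given in [2]; we recall its proof for completeness.

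List the affine pieces $l_1,\dots,l_N$ of $f_0$ and $p$, and partition $\Omega$ according to the signs $(-,0,+)$ of all differences $l_a-l_b$. Each nonempty part $C$ is convex, and on $C$ any two pieces agree everywhere or nowhere. Hence the relatively closed sets $\{x\in C:f_0(x)=l_a(x)\}$, which cover $C$, are pairwise equal or disjoint. Since $C$ is connected, one of them is $C$. The same holds for $p$. By continuity, both functions are affine on the closure of $C$, which is the polyhedron obtained by relaxing the strict inequalities defining $C$. These closures serve as the $\Omega_i$.

### 2.2 Sign Patterns

Describe each $\Omega_i$ by finitely many affine inequalities $h_k\le0$, and let $h_1,\dots,h_K$ be all the functions that occur. The *sign pattern* of $x\in\Omega$ is

$$\sigma(x)=\big(\operatorname{sign}h_1(x),\dots,\operatorname{sign}h_K(x)\big)\in\{-1,0,1\}^K.$$

There are finitely many patterns, and they do not depend on $\lambda$. Points with the same pattern lie in the same subregions.

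## 3 Exact Penalty

Near two points with the same pattern, the graph of $F_\lambda$ is the same up to translation. This gives the following lemma.

**Lemma 3.1** *Let $\lambda\in\mathbb R$, and let $x,z\in\Omega$ satisfy $\sigma(x)=\sigma(z)$. If $x$ is a local minimum of $F_\lambda$, then so is $z$, and $F_\lambda(z)=F_\lambda(x)$.*

*Proof* Take $d$ so small that each $h_k$ with $h_k(x)\ne0$ has the same sign at all four points $x,z,x+d,z+d$. For every other $k$ we have $h_k(x)=h_k(z)=0$, and so $h_k(x+d)=h_k(z+d)$. Thus, if $z+d\in\Omega_i$, then all four points satisfy the inequalities of $\Omega_i$. Since $F_\lambda$ is affine there,

$$F_\lambda(z+d)-F_\lambda(z)=F_\lambda(x+d)-F_\lambda(x).$$

The right side is nonnegative for small $d$, so $z$ is a local minimum.

The segment $[x,z]$ lies in one subregion. On this segment $F_\lambda$ is affine and has a local minimum at both ends, so it is constant. □

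**Theorem 3.1** *There is a $\bar\lambda$ such that the set of local minima of $F_\lambda$ is the same for all $\lambda>\bar\lambda$.*

*Proof* For $x\in\Omega$, let $\Lambda(x)$ be the set of $\lambda\in\mathbb R$ for which $x$ is a local minimum of $F_\lambda$. This set is an interval, possibly empty, because

$$F_{t\lambda+(1-t)\mu}=tF_\lambda+(1-t)F_\mu,\qquad 0\le t\le 1.$$

By Lemma 3.1, $\Lambda(x)$ depends only on $\sigma(x)$, so only finitely many intervals occur. Take $\bar\lambda$ at least as large as all their finite endpoints. Then each $\Lambda(x)$ either contains $(\bar\lambda,\infty)$ or is disjoint from it. □

For global minima, [2] makes the following standing assumption just before its Theorem 3.2.

**(A)** There is a $\lambda_0$ such that $F_\lambda$ attains its minimum on $\Omega$ for every $\lambda>\lambda_0$.

**Theorem 3.2** *Suppose that (A) holds and that $x^*$ is a global solution of (1). Then there is a $\tilde\lambda$ such that $x^*$ is a global minimum of $F_\lambda$ for every $\lambda>\tilde\lambda$.*

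*Proof* Form a finite set $Z\subseteq\Omega$ by choosing one point with each sign pattern that occurs. Take $\tilde\lambda\ge\lambda_0$ so large that

$$f_0(z)+\tilde\lambda p(z)\ge f_0(x^*),\qquad\forall z\in Z. \tag{3}$$

This is possible because feasible points satisfy (3) automatically, and the others have $p(z)>0$. Let $\lambda>\tilde\lambda$. By (A) and Lemma 3.1, the minimum of $F_\lambda$ is attained at some $z\in Z$. Therefore

$$\min_\Omega F_\lambda=F_\lambda(z)\ge f_0(x^*)=F_\lambda(x^*).\qquad\square$$

Assumption (A) is implied by the conclusion of Theorem 3.2, and Example 5.2 shows that it cannot be dropped. In [2] it is secured by adding bounds $\mathrm{LB}\le x\le\mathrm{UB}$, valid at $x^*$, to the constraints of (1). To check that this works, note that then

$$p(x)\ge\|x\|_1-c,\qquad f_0(x)\ge-c(1+\|x\|_1)$$

for some $c>0$. So for $\lambda>c$ the continuous function $F_\lambda$ is coercive on the closed set $\Omega$, and it attains its minimum.

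## 4 Local Optimality Condition

The unconstrained problem is treated in [2] in the generalized hinging hyperplanes form

$$f(x)=\sum_{m=1}^M\beta_m\max_{1\le i\le n+1}\{a_{mi}^Tx+b_{mi}\},\qquad x\in\mathbb R^n,\quad\beta_m=\pm1. \tag{4}$$

Fix $\hat x$, and let $\mathcal A_m$ be the set of indices attaining the $m$th maximum at $\hat x$.

The condition below is proved in [2] by reduction to linear subproblems and Farkas' lemma. We use instead the argument behind the known criterion $\partial h(\hat x)\subseteq\partial g(\hat x)$ for a local minimum of a difference $g-h$ of convex piecewise linear functions; see [11] and [12, Lemmas 2.3 and 2.4]. That argument is not new. We write it out because it produces the required multipliers directly.

**Theorem 4.1** *The point $\hat x$ is a local minimum of (4) if and only if, for every selection $I(m)\in\mathcal A_m$, $1\le m\le M$, there are $\theta_{mi}\ge0$ with*

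$$\sum_{m=1}^M\beta_m a_{mI(m)}=\sum_{m=1}^M\sum_{i\in\mathcal A_m}\theta_{mi}\,(a_{mI(m)}-a_{mi}). \tag{5}$$

*Proof* For small $d$,

$$f(\hat x+d)-f(\hat x)=\varphi(d):=\sum_{m=1}^M\beta_m\max_{i\in\mathcal A_m}a_{mi}^Td.$$

As $\varphi$ is positively homogeneous, $\hat x$ is a local minimum exactly when $\varphi\ge0$ on $\mathbb R^n$.

Suppose that (5) is solvable for every $I$. Given $d$, let $I(m)$ maximize $a_{mi}^Td$ over $\mathcal A_m$, and take the inner product of (5) with $d$. The left side becomes $\varphi(d)$, and every term on the right is nonnegative. Hence $\varphi\ge0$.

Conversely, suppose that $\varphi\ge0$, and fix $I$. Let $w$ be the point of least Euclidean norm in the compact convex set

$$Q=\sum_{m:\beta_m=1}\operatorname{conv}\{a_{mi}:i\in\mathcal A_m\}-\sum_{m:\beta_m=-1}a_{mI(m)}.$$

For $v\in Q$, the derivative of $\|w+t(v-w)\|^2$ at $t=0$ is nonnegative, so $v^Tw\ge\|w\|^2$. In $\varphi(-w)$, replace each maximum having $\beta_m=-1$ by its $I(m)$th term. This cannot decrease the sum, and so

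$$0\le\varphi(-w)\le\max_{v\in Q}(-v^Tw)=-\|w\|^2.$$

Thus $0=w\in Q$. That is, for each $m$ with $\beta_m=1$ there are $\theta_{mi}\ge0$ with $\sum_{i\in\mathcal A_m}\theta_{mi}=1$, such that

$$\sum_{m:\beta_m=-1}a_{mI(m)}=\sum_{m:\beta_m=1}\sum_{i\in\mathcal A_m}\theta_{mi}a_{mi}.$$

Subtract both sides from $\sum_{m:\beta_m=1}a_{mI(m)}$. The result is (5), with $\theta_{mi}=0$ whenever $\beta_m=-1$. □

## 5 Examples

The first example illustrates the two thresholds of Sect. 3, and the second shows the role of (A).

*Example 5.1* On $\Omega=\mathbb R$, minimize $|x-2|$ subject to $\min\{x,1\}\le0$. The solution is $x^*=0$. The breakpoints $0,1,2$ give seven sign patterns, and the slopes of $F_\lambda$ from left to right are $-1,\ \lambda-1,\ -1,\ 1$. The nonempty intervals are

$$\Lambda(0)=[1,\infty),\qquad\Lambda(x)=\{1\}\ \text{ for }0<x<1,\qquad\Lambda(2)=\mathbb R.$$

So we may take $\bar\lambda=1$. For every $\lambda>1$, the local minima are $0$ and the infeasible point $2$.

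With $Z=\{-1,0,\tfrac12,1,\tfrac32,2,3\}$, condition (3) reduces to $\tilde\lambda\ge2$. This threshold is sharp, since $F_\lambda(0)=2$ and $F_\lambda(2)=\lambda$.

*Example 5.2* Keep the same constraint and take $f_0(x)=-x$. Again $x^*=0$, but $F_\lambda(x)=\lambda-x$ for $x\ge1$. Hence $F_\lambda$ is unbounded below for every $\lambda$, and the conclusion of Theorem 3.2 fails without (A).

## 6 Conclusions

For CPWL programming on a polyhedron, local minimality for the penalty function depends only on the parameter and on a sign pattern. The stabilization of local minima follows because finitely many intervals have finitely many endpoints. Under assumption (A), global exactness follows by checking one point per pattern. This recovers both exact penalty theorems of [2] with their original hypotheses. The number of patterns can be large, so the proof is not meant as an efficient way to compute the thresholds.
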